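\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vbeta}{\vec{\beta}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\Ju}{\overline{J}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf When Is the Safest Strategy the Safest Policy?\\
A Sharp Bound for Epidemic Population Games With Disease Deaths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\bfseries\textit{Abstract}---Recent work on epidemic population games uses incentives to steer a normalized SIRS model with disease deaths to the best affordable endemic equilibrium, in a setting where no strategy can eradicate the disease. We ask whether a planner can obtain a lower long-run death rate than that of a population in which everyone always follows the safest strategy. Let $\delta$ be the disease death rate and $\omega$ the sum of the birth and immunity loss rates. We prove that this is impossible if $\delta\le\omega$. If $\delta>\omega$, the ratio of the two death rates is at least the root $\rho<1$ of $\rho-\ln\rho=\delta/\omega$, and no larger constant is valid for all values of the other parameters. The bound is approached by periodic subsidies for highly lethal diseases. We also show, for any positive lethality, any impartial pairwise comparison protocol and small enough $\omega$, that a feedback rule which briefly withdraws the incentives outperforms every equilibrium. For suitable birth and natural death rates, it makes a population grow that would vanish under every convergent mechanism.}

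\section{INTRODUCTION}

In an epidemic population game~\cite{MCL,CML}, the agents of a large population repeatedly choose among strategies $\{1,\ldots,n\}$, $n\ge2$. Their choices set the transmission rate of a susceptible-infectious-recovered-susceptible (SIRS) model. Strategy~$1$ is the safest and the costliest, while strategy~$n$ is the riskiest and the cheapest. The agents respond to the payoff vector
\begin{equation}
p(t):=r(t)-c,
\end{equation}
where $c$ lists the strategies' costs and $r(t)$ lists the rewards offered by a planner.

The endemic prevalence increases with the transmission rate. It is therefore natural to expect that a planner with unlimited funds should pay everyone to follow strategy~$1$ forever. This article asks whether that is true and, when it is not, by how much this policy can be beaten.

\subsection{Brief Overview of~\cite{CML}}

Cert\'orio, Martins and La~\cite{CML} extended the framework of~\cite{MCL} to a positive disease death rate $\delta$. Deaths shrink the population and so raise the immune \emph{fraction}, which adds a cross term to the normalized model. Their payoff mechanism globally stabilizes the endemic equilibrium having the least transmission rate that a given budget can sustain. To make their Lyapunov function decrease in spite of the cross term, they assume that $\delta<\omega$, where $\omega$ is the birth rate plus the rate of immunity loss.

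\subsection{Contributions and Comparison to~\cite{CML}}

We keep the model of~\cite{CML}, including the premise that no strategy eradicates the disease, but we admit every $\delta>0$ and trajectories that need not converge. Our benchmark is the endemic prevalence $I_1$ under universal adoption of strategy~$1$. No equilibrium has lower prevalence, whatever the budget. Our results are as follows.

{\bf(1)}~If $\delta\le\omega$, no policy has long-run average prevalence below $I_1$. If $\delta>\omega$, none goes below $\rho I_1$, where $\rho\in(0,1)$ solves $\rho-\ln\rho=\delta/\omega$. These bounds require no assumption on the agents' behavior (Theorem~\ref{thm:bound}).

{\bf(2)}~For every $\delta>\omega$, every impartial pairwise comparison (IPC) protocol and every positive budget, there are values of the other epidemic parameters for which a periodic subsidy meets the budget on average and beats $I_1$ (Theorem~\ref{thm:periodic}). If the protocol and the budget may also vary, the factor $\rho$ is approached (Corollary~\ref{cor:sharp}). Hence, the inequality that~\cite{CML} imposes for its Lyapunov argument marks the exact boundary beyond which the safest strategy can fail to be the safest policy.

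{\bf(3)}~The diseases used in (2) are almost always fatal, but the phenomenon does not require this. For any fixed recovery, death and transmission rates, any IPC protocol and all small enough $\omega$, a feedback rule beats $I_1$ by a percentage that does not depend on $\omega$ (Theorem~\ref{thm:relay}). This can decide whether the population survives (Corollary~\ref{cor:survival}).

Sharpness here always refers to the worst case over the other parameters, for given $\delta$ and $\omega$. When $\delta>\omega$, we do not determine the optimal policy of an individual model.

\subsection{Related Literature}

Epidemic population games have been extended to two populations~\cite{CLM} and to perturbed best response dynamics~\cite{Park}. As in~\cite{MCL,CML}, the aim there is convergence to an equilibrium. The SIRS model with varying population size and constant rates was analyzed by Busenberg and van den Driessche~\cite{BvdD}. For related models with time-varying rates, Mateus and Silva~\cite{MS} studied persistence and extinction, and M\"uller et al.~\cite{Muller} studied the trade-off between the costs of infection and mitigation.

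The closest results concern a single outbreak in the closed SIR model. There, weaker control can reduce the final size when the control is eventually lifted~\cite{Handel,CP}. However, Chikina and Pegden~\cite[Theorem~1.1]{CP} proved that a pointwise smaller transmission rate cannot do worse if it is nonincreasing in time and bounded away from zero. In particular, the constant minimal rate is optimal. For $\delta\le\omega$, Theorem~\ref{thm:bound} is an endemic counterpart of this last fact. Theorems~\ref{thm:periodic} and~\ref{thm:relay} show that disease deaths can destroy it.

It is well known that a periodic input can outperform the constant input with the \emph{same mean}; see, e.g.,~\cite{Bayen}. Our comparison is with the constant \emph{minimum} of the input, which outperforms all other constant inputs.

Our tools have classical origins. Certifying the optimality of a steady state by a dissipation inequality is standard in economic control~\cite{Angeli}. The logarithmic functions below are of Volterra type, like those in~\cite{ORegan,CML}, and the equation for $\rho$ is a final size relation in the sense of Kermack and McKendrick~\cite{KM}.

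\section{EVOLUTIONARY DYNAMICS MODEL (EDM)}

The population state $x(t)$ lies in the simplex $\mathbb{X}\subset\mathbb{R}^n$, whose vertices are $e_1,\ldots,e_n$, and $x_i(t)$ is the share of agents using strategy~$i$. The transmission rate is $\cB(t):=\vbeta'x(t)$, where
\[
\vbeta_1<\cdots<\vbeta_n,\qquad c_1>\cdots>c_n .
\]
Given a bounded Lipschitz revision protocol $\cT$ with nonnegative entries, $x$ obeys
\begin{equation}\tag{EDM}
\dot x_i=\sum_{j\ne i}\big(x_j\cT_{ji}(x,p)-x_i\cT_{ij}(x,p)\big).
\end{equation}

\begin{definition}
A protocol is IPC~\cite{Sandholm} if $\cT_{ij}(x,p)=\phi_j([p_j-p_i]_+)$, where each $\phi_j$ vanishes at $0$ and is positive on $(0,\infty)$.
\end{definition}

Our lower bound will hold for every measurable $x(\cdot)$. Our constructions use an IPC protocol and only two reward vectors. Fix $\bar r>c_1-c_n$. We say that the subsidy is \emph{on} when $r=\bar re_1$ and \emph{off} when $r=0$. Define the response rate
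\[
\nu:=\min\Big\{\min_{i>1}\phi_1(\bar r-c_1+c_i),\ \min_{i<n}\phi_n(c_i-c_n)\Big\}>0 .
\]

\begin{remark}
Let $j=1$ during an on phase and $j=n$ during an off phase. Strategy~$j$ has the strictly largest payoff, so no agent leaves it and $\dot x_j\ge\nu(1-x_j)$. Thus, $t$ time units into the phase,
\begin{equation}\label{eq:response}
1-x_j\le e^{-\nu t},\qquad |\cB-\vbeta_j|\le\vbeta_ne^{-\nu t}.
\end{equation}
\end{remark}

\section{THE EPIDEMIC AND ITS LONG-RUN DEATH RATE}

\subsection{The SIRS Model With Disease Deaths}

Let $\theta$, $\zeta$, $\gamma$ and $\psi$ be the rates of birth, natural death, recovery and immunity loss. As in~\cite{CML}, the infectious, recovered and susceptible fractions $I$, $R$ and $S=1-I-R$ satisfy
\begin{subequations}\label{eq:SIRS}
\begin{align}
\dot I&=(\cB S+\delta I-\sigma)I, & \sigma&:=\gamma+\delta+\theta,\label{eq:I}\\
\dot R&=\gamma I-\omega R+\delta RI, & \omega&:=\theta+\psi,\label{eq:R}
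\end{align}
\end{subequations}
and the population size satisfies $\dot N=(\theta-\zeta-\delta I)N$.

\begin{assumption}\label{ass}
Throughout, $\gamma,\delta,\omega>0$, $\ \theta,\zeta,\psi\ge0$, and $\vbeta_1>\sigma$.
\end{assumption}

Unlike~\cite{CML}, we require neither $\delta<\omega$ nor $\delta<\gamma$. The state $Y:=(I,R,x)$ starts in
\[
\mathbb{Y}:=\{(I,R)\mid I>0,\ R\ge0,\ I+R\le1\}\times\mathbb{X}.
\]
It remains there, by~\eqref{eq:SIRS} and the identity $\dot S=-(\cB-\delta)SI+\theta I+\omega R$.

\subsection{Defining $I_1$, $\Jl$ and $\Ju$}

For constant $\cB>\sigma$, an endemic equilibrium is a solution with $I>0$ of
\begin{equation}\label{eq:equil}
I=h(R):=\frac{\omega R}{\gamma+\delta R},\qquad \cB R+(\cB-\delta)I=\cB-\sigma .
\end{equation}
As $h$ is increasing, there is exactly one solution $(\hat I_\cB,\hat R_\cB)$ with $R>0$, and $0<\hat I_\cB<\omega/\delta$. The second equation is equivalent to
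\[
(\cB-\delta)\big(1-h(R)-R\big)=\gamma+\theta+\delta R .
\]
This shows that $\hat I_\cB+\hat R_\cB<1$, and that $\hat R_\cB$ and $\hat I_\cB$ increase strictly with $\cB$. We write $(I_j,R_j)$ for the equilibrium at $\cB=\vbeta_j$.

Our performance measures are
\[
\Jl:=\liminf_{T\to\infty}\frac1T\int_0^TI\,dt,\qquad
\Ju:=\limsup_{T\to\infty}\frac1T\int_0^TI\,dt .
\]
Multiplied by $\delta$, they are the lower and upper long-run per capita disease death rates. They also govern population growth, because
\begin{equation}\label{eq:N}
\frac1T\ln\frac{N(T)}{N(0)}=\theta-\zeta-\frac{\delta}{T}\int_0^TI\,dt .
\end{equation}

\subsection{A Useful Normalization and Three Identities}

Rescaling time divides all rates, including $\nu$, by $\delta$. It leaves $I_j$, $R_j$, $\Jl$, $\Ju$ and the ratio
\[
\kappa:=\delta/\omega
\]
unchanged. \underline{In the identities below and in all proofs of lemmas and theorems, we take $\delta=1$}, so that $\omega=1/\kappa$. The theorems and corollaries are stated in the original units.

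Let $a_j:=\vbeta_j-1>0$ and $u_j:=(\cB-\vbeta_j)S$, and note that $u_1\ge0$. From~\eqref{eq:SIRS} and~\eqref{eq:equil},
\begin{align}
\ddt\ln I&=u_j-\vbeta_j(R-R_j)-a_j(I-I_j),\label{eq:logI}\\
\ddt\ln(\gamma+R)&=I-h(R)=I-I_j-(\omega-I_j)\frac{R-R_j}{\gamma+R}.\label{eq:logR}
\end{align}
Consequently, the nonnegative function
\[
V_j(I,R):=\int_{I_j}^I\frac{z-I_j}{z}\,dz+\vbeta_j\int_{R_j}^R\frac{z-R_j}{\gamma+z}\,dz
\]
satisfies
\begin{equation}\label{eq:Vdot}
\dot V_j=u_j(I-I_j)-a_j(I-I_j)^2-\vbeta_j(\omega-I_j)\frac{(R-R_j)^2}{\gamma+R},
\end{equation}
where $\omega-I_j=\omega\gamma/(\gamma+R_j)>0$. Bounding the integrands gives
\begin{equation}\label{eq:Vbounds}
\frac{(I-I_j)^2}{2}+\frac{(R-R_j)^2}{2(1+\gamma)}\le V_j\le1+\Big[\ln\frac{I_j}{I}\Big]_++\vbeta_j\ln\Big(1+\frac1\gamma\Big).
\end{equation}

\begin{remark}\label{rem:permanent}
Under an IPC protocol, a permanent subsidy attains $\Jl=\Ju=I_1$. Indeed, $u_1$ is integrable by~\eqref{eq:response}, and then so is $(I-I_1)^2$ by~\eqref{eq:Vdot}.
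\end{remark}

\section{STORAGE FUNCTION AND A BOUND FOR ALL POLICIES}

\subsection{A Dissipation Identity}

Consider the nonnegative storage function
\[
\cE(I,R):=I-\omega\ln I+\vbeta_1R .
\]
Using~\eqref{eq:logI} with $j=1$, \eqref{eq:R} and $\omega R_1=(\gamma+R_1)I_1$, we obtain
\begin{equation}\label{eq:Edot}
\dot\cE=(I-\omega)u_1+\Xi(I),\qquad
\Xi(z):=\big(\vbeta_1(\gamma+R_1)+a_1(\omega-z)\big)(z-I_1).
\end{equation}
The function $\Xi$ is concave, and $\Xi(z)\le\lambda(z-I_1)$ with $\lambda:=\vbeta_1(\gamma+R_1)+a_1(\omega-I_1)>0$.

Extra transmission can thus increase the storage only while $I>\omega$. In the original units, this requires a prevalence above $\omega/\delta$, which is possible exactly when $\delta>\omega$.

\subsection{Main Result}

\begin{definition}
For $s\le1$, let $\rho(s):=1$. For $s>1$, let $\rho(s)$ be the unique solution in $(0,1)$ of $\rho-\ln\rho=s$.
\end{definition}

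The function $\rho$ is continuous and nonincreasing. For instance, $\rho(1.1)\approx0.62$ and $\rho(2)\approx0.16$.

\begin{theorem}\label{thm:bound}
Let Assumption~\ref{ass} hold. There is a constant $C_0$, depending only on the epidemic parameters and $(I,R)(0)$, such that every measurable $x:[0,\infty)\to\mathbb{X}$ satisfies
\begin{equation}\label{eq:main}
\frac1T\int_0^TI\,dt\ \ge\ \max\Big\{\rho\Big(\frac\delta\omega\Big),\ \frac{\gamma}{\gamma+\delta}\Big\}\,I_1-\frac{C_0}{T},\qquad T>0 .
\end{equation}
In particular, $\Jl\ge I_1$ whenever $\delta\le\omega$.
\end{theorem}

We will show that the first entry of the maximum is optimal. The second, which we do not claim to be optimal, says that the fraction of the death rate that can be averted is at most the case fatality ratio $\delta/(\gamma+\delta)$.

When $\kappa>1$, the planner can recharge the storage repeatedly. The main step of the proof is to bound what each recharge can yield.

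\begin{lemma}\label{lem:excursion}
Let $\delta=1>\omega$ and $m:=\rho(\kappa)I_1$. If $I(0)=\omega$ and $I\le\omega$ on $[0,T]$, with $T>0$, then $\int_0^T(I-m)\,dt>0$.
\end{lemma}

\noindent{\bf Proof:} Write $\rho=\rho(\kappa)$ and $\xi:=\rho(\kappa-1)/(1-\rho)$. In the Appendix, we verify that
\begin{equation}\label{eq:xi}
\xi\le\tfrac14,\qquad\kappa\xi\le\tfrac{15}{32}.
\end{equation}
Since $m<\rho\omega<\omega$, the integral $\int_0^t(I-m)$ is positive for small $t>0$. Suppose that it has a first zero $\tau\in(0,T]$. Then $I(\tau)\le m$, and the mean of $I$ on $[0,\tau]$ is $m$. Set
\[
d:=\omega-m>0,\qquad D:=R(0)-R(\tau)\le R(0)\le1-\omega .
\]

\emph{Step 1: a lower bound on $D$.} The function $f(z):=z-\omega\ln z$ is strictly decreasing on $(0,\omega]$, and $f(\rho\omega)-f(\omega)=\omega(\kappa-1)=1-\omega$. Hence $f(I(\tau))-f(I(0))>1-\omega\ge D$, and so
\[
\cE(\tau)-\cE(0)>D-\vbeta_1D=-a_1D .
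\]
On the other hand, \eqref{eq:Edot}, Jensen's inequality and $\vbeta_1(\gamma+R_1)\ge a_1\gamma$ give
\[
\cE(\tau)-\cE(0)\le\tau\,\Xi(m)\le-a_1\tau(\gamma+d)(I_1-m).
\]
Since $I_1-m=m(1-\rho)/\rho$, it follows that
\begin{equation}\label{eq:D}
\frac{\rho}{1-\rho}\,D>\tau m(\gamma+d).
\end{equation}

\emph{Step 2: $m$ is small.} By~\eqref{eq:R}, $\dot R\ge-(\omega-I)R$. Therefore $R(\tau)\ge R(0)e^{-d\tau}$ and $D\le(1-\omega)d\tau$. Because $\rho(1-\omega)/(1-\rho)=\omega\xi$, inequality~\eqref{eq:D} yields $m<\omega\xi$. By~\eqref{eq:xi},
\begin{equation}\label{eq:d}
d>\tfrac34\omega .
\end{equation}

\emph{Step 3: the descent to $m$ accumulates too much prevalence.} By~\eqref{eq:I}, $\ddt\ln(\sigma-I)\le I$. Also, $0<\sigma-\omega\le1+\gamma$, because $\theta\le\omega<1$. Using $\ln(1+z)\ge z/(1+z/2)$ for $z\ge0$, we find
\[
\tau m=\int_0^\tau I\,dt\ge\ln\frac{\sigma-m}{\sigma-\omega}\ge\ln\Big(1+\frac{d}{1+\gamma}\Big)\ge\frac{d}{1+\gamma+d/2}.
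\]
We insert this and $D\le1-\omega$ into~\eqref{eq:D}. As $d<1$, the ratio $(\gamma+d)/(1+\gamma+d/2)$ increases with $\gamma$. Together with~\eqref{eq:d}, this gives
\[
\omega\xi>\frac{d(\gamma+d)}{1+\gamma+d/2}\ge\frac{d^2}{1+d/2}>\frac{9\omega/16}{\kappa+3/8}.
\]
Thus $\kappa\xi+\frac38\xi>\frac9{16}=\frac{15}{32}+\frac3{32}$, which contradicts~\eqref{eq:xi}. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:bound}:} Let $t^*:=\inf\{t\ge0\mid I(t)>\omega\}$, with $\inf\emptyset=\infty$. On $[0,t^*)$, identity~\eqref{eq:Edot} gives $\dot\cE\le\lambda(I-I_1)$. Since $\cE\ge0$,
\[
\int_0^{\min\{T,t^*\}}(I-I_1)\,dt\ge-\cE(0)/\lambda .
\]
Suppose that $t^*<T$. Then $\omega<1$ and $I(t^*)\ge\omega$. The set $\{t\in(t^*,T)\mid I(t)<\omega\}$ is a countable disjoint union of open intervals, each with $I=\omega$ at its left endpoint. By Lemma~\ref{lem:excursion}, the integral of $I-\rho(\kappa)I_1$ over each of them is positive. On the rest of $(t^*,T)$ the integrand itself is positive. In all cases, therefore,
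\[
\int_0^T\big(I-\rho(\kappa)I_1\big)\,dt\ge-\cE(0)/\lambda .
\]

For the second entry of the maximum, let $W:=\vbeta_1R-\omega\ln I\ge0$. From~\eqref{eq:R}, \eqref{eq:logI}, $u_1\ge0$, $R\le1$ and $\omega R_1\ge\gamma I_1$,
\[
\dot W\le\vbeta_1\big((\gamma+1)I-\gamma I_1\big)+\omega a_1(I-I_1)
\le\big(\vbeta_1(\gamma+1)+\omega a_1\big)\Big(I-\frac{\gamma}{\gamma+1}I_1\Big).
\]
Integrating over $[0,T]$ completes the proof. $\square$

\begin{remark}\label{rem:convergent}
Call a payoff mechanism \emph{convergent} if $Y(t)$ has a limit, as it does for the mechanism of~\cite{CML}. The limit of $(I,R)$ is then an equilibrium of~\eqref{eq:SIRS} for some $\cB\ge\vbeta_1$, and it is endemic by Theorem~\ref{thm:bound}. Hence, every convergent mechanism has $\Jl=\hat I_\cB\ge I_1$, for any $\delta$ and any budget.
\end{remark}

\begin{example}
In~\cite[Example~1]{CML}, $\gamma=0.1$, $\delta=0.005$, $\sigma=0.105$, $\omega=0.011$ and $\vbeta_1=0.15$. Since $\delta<\omega$, no incentive scheme, however costly, can bring the long-run average prevalence below $I_1\approx2.9\%$.
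\end{example}

\section{USING A PERIODIC SUBSIDY TO APPROACH THE BOUND}

Fix $0<\omega<\delta<\vbeta_2<\cdots<\vbeta_n$, as well as $c$, $\bar r$ and an IPC protocol. For small $\eps>0$, the remaining parameters
\begin{equation}\label{eq:family}
\gamma=\theta=\delta\eps^3,\qquad\psi=\omega-\theta,\qquad\vbeta_1=\delta(1+\eps^2)
\end{equation}
satisfy Assumption~\ref{ass}. Given $\alpha\in(0,1)$, the \emph{periodic subsidy} has period $1/(\delta\eps)$. It is off during the first fraction $1-\alpha$ of each period and on during the rest. The long-run average of its cost $r'x$ is at most $\alpha\bar r$.

\begin{theorem}\label{thm:periodic}
In this setting there is $\mu\in(0,1)$, independent of $\alpha$, such that the periodic subsidy satisfies
\begin{equation}\label{eq:periodic}
\limsup_{\eps\to0}\ \sup_{Y(0)\in\mathbb{Y}}\ \frac{\Ju}{I_1}\le1-\alpha(1-\mu).
\end{equation}
Moreover,
\begin{equation}\label{eq:mu}
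\mu\le\rho\Big(\kappa-\frac{\kappa\delta}{\vbeta_n}-\frac{\vbeta_n}{\nu}\Big).
\end{equation}
\end{theorem}

Given any budget $c^*>0$, we may choose $\alpha\le c^*/\bar r$. For small $\eps$, the periodic subsidy then meets the budget on average and outperforms every convergent mechanism, including those that exceed the budget.

The construction rests on an exchange of roles. At $\eps=0$ and $\cB=\vbeta_1$, model~\eqref{eq:SIRS} reads $\dot I=-\delta RI$, $\dot R=(\delta I-\omega)R$. This is the Kermack--McKendrick model, with $I$ acting as the susceptible class and $R$ as the infectious class. The off phase builds up $R$. The on phase then lets $I$ overshoot below $\omega/\delta$, and $I$ recovers from this only very slowly.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:periodic}:} All $O(\cdot)$ and $o(\cdot)$ terms refer to $\eps\to0$ and are uniform in the state. For $j\in\{1,n\}$, \eqref{eq:equil} gives
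\[
\vbeta_jR_j=a_j(1-I_j)-2\eps^3\ge\eps^2(1-\omega)-2\eps^3 .
\]
Hence $R_j/\gamma\to\infty$ and $I_j=h(R_j)\to\omega$. It also follows that $R_n\to R^\circ:=(1-\omega)(1-1/\vbeta_n)>0$. With $b:=\cB-1\ge0$ and $E:=I-\omega\ln I+R$, equations~\eqref{eq:SIRS} give
\begin{equation}\label{eq:scaled}
\ddt\ln I=bS-R-2\eps^3,\qquad\dot R=(I-\omega)R+\eps^3I,\qquad
\dot E=(I-\omega)(bS-\eps^3)+\omega\eps^3 .
\end{equation}

\emph{Step 1: the limiting on phase.} Set $\eps=0$, keep the subsidy on, and start at $(\omega,R^\circ,e_n)$. By~\eqref{eq:response}, $0\le b\le\vbeta_ne^{-\nu t}$. Thus $E$ is bounded, and $I$ is bounded away from zero. The first equation of~\eqref{eq:scaled} then shows that $\int_0^\infty R\,dt<\infty$ and that $I$ has a limit $\ell>0$. As $\dot R$ is bounded, $R\to0$.

The same equation gives $I(t)\ge\ell\exp(-\vbeta_ne^{-\nu t}/\nu)$. If $\ell\ge\omega$, we would have
\[
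\ddt\ln R=I-\omega\ge-\omega\vbeta_ne^{-\nu t}/\nu,
\]
which is incompatible with $R\to0$. Therefore $\mu:=\ell/\omega$ lies in $(0,1)$. Integrating $\dot E\ge-\omega b$ over $[0,\infty)$ gives
\[
\omega(\mu-1-\ln\mu)-R^\circ\ge-\omega\vbeta_n/\nu .
\]
So $\mu-\ln\mu\ge\kappa-\kappa/\vbeta_n-\vbeta_n/\nu$, which proves~\eqref{eq:mu}. Denote the first component of this limiting solution by $I^\circ(t)$.

\emph{Step 2: the off phase.} Let $\eps>0$ and consider a period that starts, say at time $0$, with $I(0)\ge\eps$. Its off phase is $[0,L]$, where $L:=(1-\alpha)/\eps$. By~\eqref{eq:Vbounds}, $V_n(0)=O(\ln(1/\eps))$. Then~\eqref{eq:response} and~\eqref{eq:Vdot} imply
\[
\int_0^L(I-I_n)^2dt=O(\ln(1/\eps))=o(L).
\]
In particular, the mean of $I$ on $[0,L]$ is $\omega+o(1)$.

It also follows that some interval $U\subset[L/2,L]$ of unit length has $\int_U(I-I_n)^2dt=o(1)$. Since $\dot I$ is bounded, $I=\omega+o(1)$ throughout $U$, and hence $\dot R=o(1)$ on $U$ by~\eqref{eq:scaled}. Integrating~\eqref{eq:logI} with $j=n$ over $U$ gives $\int_U(R-R_n)\,dt=o(1)$. Thus $R=R_n+o(1)$ and $V_n=o(1)$ on $U$.

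Between $U$ and time $L$, the function $V_n$ grows by at most $\vbeta_ne^{-\nu L/2}/\nu=o(1)$. By~\eqref{eq:response} and~\eqref{eq:Vbounds},
\begin{equation}\label{eq:reset}
Y(L)=(\omega,R^\circ,e_n)+o(1).
\end{equation}

\emph{Step 3: the on phase of the same period.} Given $\eta>0$, choose $t_0$, independently of $\eps$, so that
\[
I^\circ(t_0)\exp(\vbeta_ne^{-\nu t_0}/\nu)<\ell+\eta .
\]
By~\eqref{eq:reset} and continuous dependence on parameters and initial data, $I(L+t_0)=I^\circ(t_0)+o(1)$. At time $L+t$ of the on phase, $\ddt\ln I\le b\le\eps^2+\vbeta_ne^{-\nu t}$. The phase is shorter than $1/\eps$, so $I\le\ell+\eta+o(1)$ from time $L+t_0$ until its end. As $\eta$ is arbitrary, the mean of $I$ over the whole period is at most
\begin{equation}\label{eq:periodmean}
(1-\alpha)\omega+\alpha\mu\omega+o(1).
\end{equation}

\emph{Step 4: eventually every period starts with $I\ge\eps$.} Let $z_0:=\rho(\kappa)\omega/2$. We claim that, for small $\eps$, if $I(s)\ge z_0$ then $I\ge\eps$ on $[s,s+1/\eps]$. Suppose that $I(t)<z_0$ for some $t$ in this interval. By~\eqref{eq:scaled}, $\dot E\le2\eps^3$ whenever $I\le\omega$. Integrating from the last time before $t$ at which $I=z_0$, we get
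\[
-\omega\ln I(t)\le E(t)\le1-\omega\ln z_0+2\eps^2 .
\]
Hence $I(t)\ge z_0e^{-2\kappa}\ge\eps$, as claimed.

For small $\eps$, Theorem~\ref{thm:bound} gives $\Jl>z_0$. So $I\ge z_0$ at some time, and the next period starts with $I\ge\eps$. By~\eqref{eq:reset}, $I\ge z_0$ at some time in that period as well, and induction covers all later periods. Thus~\eqref{eq:periodmean} applies to all but finitely many periods. Since $I_1\to\omega$, this proves~\eqref{eq:periodic}. $\square$

\begin{corollary}\label{cor:sharp}
Fix $\delta,\omega>0$. The infimum of $\Ju/I_1$, and also that of $\Jl/I_1$, over all remaining parameters satisfying Assumption~\ref{ass}, all IPC protocols and all nonnegative rewards, equals $\rho(\delta/\omega)$. In particular, the permanent subsidy minimizes the long-run death rate in every such model if and only if $\delta\le\omega$.
\end{corollary}

\noindent{\bf Proof:} Theorem~\ref{thm:bound} gives the lower bound, and Remark~\ref{rem:permanent} settles the case $\delta\le\omega$. If $\delta>\omega$, apply Theorem~\ref{thm:periodic} with $\vbeta_n$ large, with the protocol multiplied by a constant so that $\vbeta_n/\nu$ is small, and with $\alpha$ close to~$1$. $\square$

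\section{USING FEEDBACK WHEN IMMUNITY IS LONG-LIVED}

The family~\eqref{eq:family} is extreme, as recovery is rare and strategy~$1$ nearly eradicates the disease. We now show that neither feature is needed when $\omega$ is small. Let $\eta:=(R_n-R_1)/3>0$.

\begin{definition}
The \emph{relay} starts with the subsidy on and switches as follows:
\begin{itemize}
\item from on to off as soon as $I\ge I_1/2$ and $R\le R_1+\eta$;
\item from off to on as soon as $R\ge R_1+2\eta$.
\end{itemize}
\end{definition}

The switching rule does not depend on the protocol. Switches cannot accumulate, because $\dot R$ is bounded and the two thresholds for $R$ are distinct.

\begin{theorem}\label{thm:relay}
Fix $\gamma,\delta>0$, transmission rates with $\vbeta_1>\gamma+\delta$, as well as $c$, $\bar r$ and an IPC protocol. There are $\chi\in(0,1)$ and $\omega_0>0$ such that, for all $\omega\in(0,\omega_0)$, $\theta\in[0,\omega]$ and $Y(0)\in\mathbb{Y}$, the relay achieves
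\[
\Ju\le(1-\chi)I_1 .
\]
\end{theorem}

\noindent{\bf Proof:} We take $\omega$ small, and $C,C'$ denote positive constants, independent of $\omega$, $\theta$ and $Y(0)$, that may change from line to line. By~\eqref{eq:equil}, $R_j\to1-(1+\gamma)/\vbeta_j>0$ as $\omega\to0$. Hence $\eta$, $I_1/\omega$ and $(\omega-I_1)/\omega$ have positive limits. Define
\[
Q:=\frac{(R-R_1)^2}{\gamma+R},\qquad K:=\frac{\vbeta_1(\gamma+R_1)}{\omega-I_1}\le\frac C\omega .
\]
Since $R-R_1=(\gamma+R_1)\frac{R-R_1}{\gamma+R}+Q$, identities~\eqref{eq:logI} and~\eqref{eq:logR} combine into
\begin{equation}\label{eq:balance}
(a_1+K)(I-I_1)=u_1-\vbeta_1Q-\ddt\big(\ln I-K\ln(\gamma+R)\big).
\end{equation}
Thus extra transmission raises the mean prevalence, while fluctuations of $R$ lower it. We compare the two effects over a \emph{cycle}, which is an off phase together with the following on phase.

\emph{Step 1: off phases are short.} An off phase starts with $I\ge I_1/2$, and $R\le R_n-\eta$ throughout it. By~\eqref{eq:logI} with $j=n$, \eqref{eq:logR} and $h\le\omega$,
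\[
\ddt\big(\ln I+a_n\ln(\gamma+R)\big)\ge\vbeta_n\eta-a_n\omega-|u_n| .
\]
The function in parentheses can increase by at most $\ln(2/I_1)+a_n\ln(1+1/\gamma)$, and $\int|u_n|\,dt\le\vbeta_n/\nu$ by~\eqref{eq:response}. The phase therefore lasts at most $C\ln(1/\omega)$.

\emph{Step 2: on phases last at most $C/\omega$.} We claim that, almost everywhere in an on phase,
\begin{equation}\label{eq:trunc}
\ddt\ln\big(\gamma+\min\{R,R_1+\eta\}\big)\le-\tfrac14I_1+C\omega Q .
\end{equation}
Where $R\ge R_1+\eta$, the left side vanishes almost everywhere, and the claim follows from $Q\ge\eta^2/(1+\gamma)$ and $I_1\le\omega$. Where $R<R_1+\eta$, the switching rule implies $I<I_1/2$. By~\eqref{eq:logR}, the left side is then at most
\[
-\tfrac12I_1+\omega\sqrt{Q/\gamma}\le-\tfrac14I_1+\frac{\omega^2Q}{\gamma I_1},
\]
which proves~\eqref{eq:trunc}.

Let $v$ be the value of $V_1$ when the phase starts. By~\eqref{eq:response} and~\eqref{eq:Vdot}, $\omega\int Q\,dt\le C(1+v)$ over the phase. The logarithm in~\eqref{eq:trunc} is bounded, so integration shows that the phase lasts at most $C(1+v)/\omega$. In particular, the initial on phase ends.

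Every later on phase starts when $R$ reaches $R_1+2\eta$ from below. At that time $\dot R\ge0$, so $I\ge h(R)>I_1$, and $v\le C$ by~\eqref{eq:Vbounds}. Such a phase lasts at most $C/\omega$. By Step~1, so does every cycle.

\emph{Step 3: each cycle yields a gain.} Since $\dot R\ge-\omega$, the on phase of a cycle spends a time of at least $\eta/\omega$ in the region $R\ge R_1+\eta$. Using Step~1 and~\eqref{eq:response} to bound the integral of $u_1$, we obtain
\[
\int_{\text{cycle}}(u_1-\vbeta_1Q)\,dt\le C\ln\frac1\omega+\frac{\vbeta_n}{\nu}-\frac{\vbeta_1\eta^3}{(1+\gamma)\omega}\le-\frac{C'}{\omega}.
\]
By Step~2, the mean of $u_1-\vbeta_1Q$ over each cycle is at most a negative constant $-C'$.

Now integrate~\eqref{eq:balance} over consecutive cycles. The boundary terms remain bounded as the number of cycles grows, because $I\ge I_1/2$ at the start of each cycle. As the cycles have bounded length, $\Ju-I_1\le-C'/(a_1+K)$. Finally, $(a_1+K)I_1\le C$, and the theorem follows. $\square$

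\medskip
The proof shows that, after the initial phase, the relay withholds the subsidy for only a fraction $O(\omega\ln(1/\omega))$ of the time. By Theorem~\ref{thm:bound}, $\chi$ cannot exceed the case fatality ratio. Even so, the gain can change the fate of the population.

\begin{corollary}\label{cor:survival}
In the setting of Theorem~\ref{thm:relay}, let immunity be permanent ($\psi=0$) and let $0<\theta<\omega_0$. There is a nonempty open interval of natural death rates $\zeta>0$ for which $N(t)$ decays exponentially under every convergent mechanism, regardless of budget, but grows exponentially under the relay.
\end{corollary}

\noindent{\bf Proof:} Model~\eqref{eq:SIRS} does not involve $\zeta$, and $\delta I_1<\omega=\theta$. Take any $\zeta$ with $\theta-\delta I_1<\zeta<\theta-\delta(1-\chi)I_1$, and apply~\eqref{eq:N} together with Remark~\ref{rem:convergent} and Theorem~\ref{thm:relay}. $\square$

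\section*{APPENDIX}

We verify~\eqref{eq:xi} for $\kappa>1$. The inequality between the geometric and logarithmic means gives $-\ln\rho\le(1-\rho)/\sqrt\rho$. Since $\kappa-1=-\ln\rho-(1-\rho)$,
\[
\xi\le\sqrt\rho-\rho\le\tfrac14 .
\]
This also proves $\kappa\xi\le15/32$ when $\kappa\le15/8$.

Let $\kappa>15/8$. Then $\rho<0.19$, because $0.19-\ln0.19<1.86$. Hence $e^\rho/(1-\rho)<e^{0.19}/0.81<3/2$. On $[1,\infty)$, the function $s(s-1)e^{-s}$ is largest at $s=(3+\sqrt5)/2$, where its value is $0.3090\ldots<5/16$. Using $\rho=e^{\rho-\kappa}$, we conclude that
\[
\kappa\xi=\frac{e^\rho}{1-\rho}\,\kappa(\kappa-1)e^{-\kappa}<\frac32\cdot\frac5{16}=\frac{15}{32}.
\]

\begin{thebibliography}{99}\small

\bibitem{MCL} N.~C. Martins, J.~Cert\'orio, and R.~J. La, ``Epidemic population games and evolutionary dynamics,'' \emph{Automatica}, vol.~153, 2023.

\bibitem{CML} J.~Cert\'orio, N.~C. Martins, and R.~J. La, ``Epidemic population games with nonnegligible disease death rate,'' \emph{IEEE Control Systems Letters}, vol.~6, 2022.

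\bibitem{CLM} J.~Cert\'orio, R.~J. La, and N.~C. Martins, ``Epidemic population games for policy design: two populations with viral reservoir case study,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2023.

\bibitem{Park} S.~Park, J.~Cert\'orio, N.~C. Martins, and R.~J. La, ``Epidemic population games and perturbed best response dynamics,'' arXiv:2401.15475, 2024.

\bibitem{BvdD} S.~Busenberg and P.~van~den Driessche, ``Analysis of a disease transmission model in a population with varying size,'' \emph{Journal of Mathematical Biology}, vol.~28, pp.~257--270, 1990.

\bibitem{MS} J.~P. Mateus and C.~M. Silva, ``A non-autonomous SEIRS model with general incidence rate,'' arXiv:1311.3212, 2013.

\bibitem{Muller} L.~M\"uller, F.~Sartori, J.~Dehning, M.~F. Eggl, and V.~Priesemann, ``Optimizing infectious disease mitigation under dynamic conditions,'' arXiv:2512.11454, 2025.

\bibitem{Handel} A.~Handel, I.~M. Longini, and R.~Antia, ``What is the best control strategy for multiple infectious disease outbreaks?'' \emph{Proceedings of the Royal Society B}, vol.~274, pp.~833--837, 2007.

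\bibitem{CP} M.~Chikina and W.~Pegden, ``Failure of monotonicity in epidemic models,'' arXiv:2004.15018, 2020.

\bibitem{Bayen} T.~Bayen, A.~Rapaport, and F.-Z. Tani, ``Optimal periodic control for scalar dynamics under integral constraint on the input,'' \emph{Mathematical Control and Related Fields}, vol.~10, 2020.

\bibitem{Angeli} D.~Angeli, R.~Amrit, and J.~B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, pp.~1615--1626, 2012.

\bibitem{ORegan} S.~M. O'Regan, T.~C. Kelly, A.~Korobeinikov, M.~J.~A. O'Callaghan, and A.~V. Pokrovskii, ``Lyapunov functions for SIR and SIRS epidemic models,'' \emph{Applied Mathematics Letters}, vol.~23, pp.~446--448, 2010.

\bibitem{KM} W.~O. Kermack and A.~G. McKendrick, ``A contribution to the mathematical theory of epidemics,'' \emph{Proceedings of the Royal Society A}, vol.~115, pp.~700--721, 1927.

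\bibitem{Sandholm} W.~H. Sandholm, ``Pairwise comparison dynamics and evolutionary foundations for Nash equilibrium,'' \emph{Games}, vol.~1, pp.~3--17, 2010.

\end{thebibliography}

\end{document}
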